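\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\dx}{\mathrm{x}}
\newcommand{\dy}{\mathrm{y}}
\newcommand{\dz}{\mathrm{z}}
\newcommand{\SD}{\mathbf{SD}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\begin{document}

\title{On the Bayesian Semantics of Differential Privacy:\\ A Proof from Two Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential privacy limits how much one person's record can affect an adversary's conclusions. Kasiviswanathan and Smith made this precise for $(\eps,\delta)$-differential privacy: whatever the prior, the posteriors formed with and without any one record are close with high probability. We derive their guarantee from two elementary inequalities, one expressing Bayes' rule and the other expressing privacy. The proof uses no auxiliary lemmas, gives better parameters, and needs no restriction on $\delta$. Their main theorem also asserts a converse. We show that the converse is false with its stated constant, and prove a corrected form whose multiplicative parameter is optimal.
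\end{abstract}

\section{Introduction}

Anyone who reads a published statistic combines it with what they already know. Since the publisher cannot tell what that is, a useful privacy guarantee has to hold for every state of prior knowledge. Kasiviswanathan and Smith~\cite{KS14} defined such a guarantee, called \emph{semantic privacy}, and proved that $(\eps,\delta)$-differential privacy provides it.

The difficulty in their theorem comes from $\delta$. Bayes' rule divides by the probability of the observed output, and this probability may be far smaller than $\delta$. The original proof handles the division by first discarding the outputs whose probability changes too much when a record is removed, and then analyzing the conditional distributions on the remaining outputs.

In this paper, we show that the two denominators never have to be compared. Consider the joint distributions of database and output, with and without a given record. Let $m$ and $M$ be the masses that their point-wise minimum and maximum place on the outputs where the posteriors are more than $\alpha$ apart. Bayes' rule and differential privacy give, respectively,
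\[
m\le(1-\alpha)M \qquad\text{and}\qquad M\le e^{\eps}m+2\delta .
\]
As soon as $\alpha>1-e^{-\eps}$, these bound $M$, and hence the probability of those outputs. A union bound over the records finishes the proof.

\paragraph{Organization.}
Section~\ref{sec:semantics} states the main theorem and explains why the converse in~\cite{KS14} needs correcting. Section~\ref{sec:related} compares our argument with earlier work. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} treats an extension and the tightness of the bound.

\subsection{Differential Privacy}

A database is an element of $\D^n$, and two databases are \emph{neighbors} if they disagree in at most one position. The outputs of a randomized algorithm $\A$ are called \emph{transcripts}. As in~\cite{KS14}, all distributions are discrete. The \emph{statistical difference} of distributions $\mu$ and $\nu$ is
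\begin{equation}\label{eq:sd}
\SD(\mu,\nu)=\max_S|\mu(S)-\nu(S)|=1-\sum_a\min\{\mu(a),\nu(a)\};
\end{equation}
the two expressions agree because the maximum is attained at $S=\{a:\mu(a)>\nu(a)\}$.

\begin{definition}[$(\eps,\delta)$-differential privacy \cite{DMNS06,DKMMN06}]\label{def:dp}
We call $\A$ $(\eps,\delta)$-differentially private if every pair of neighbors $\dx,\dy$ and every set $S$ of transcripts satisfy
\[
\Pr[\A(\dx)\in S]\le e^{\eps}\Pr[\A(\dy)\in S]+\delta .
\]
\end{definition}

\section{Semantics of Differential Privacy}\label{sec:semantics}

We recall the formulation of~\cite{KS14}, which builds on an interpretation due to Dwork and McSherry (see~\cite{Dwork06}). Fix a default record in $\D$, and write $\dx_{-i}$ for the result of overwriting the $i$th record of $\dx$ with it. The adversary's knowledge is a prior $b$ on $\D^n$. On seeing a transcript $t$, the adversary forms the posterior $\bar b_0$ if all records were used, and the posterior $\bar b_i$ if record $i$ was withheld:
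\[
\bar b_0[\dx|t]=\frac{b[\dx]\Pr[\A(\dx)=t]}{\sum_{\dz}b[\dz]\Pr[\A(\dz)=t]},
\qquad
\bar b_i[\dx|t]=\frac{b[\dx]\Pr[\A(\dx_{-i})=t]}{\sum_{\dz}b[\dz]\Pr[\A(\dz_{-i})=t]} .
\]
Let $\Delta_i(t)=\SD(\bar b_0[\cdot|t],\bar b_i[\cdot|t])$. If a denominator vanishes, we assign the worst value, $\Delta_i(t)=1$.

\begin{definition}[$(\eps,\delta)$-semantic privacy \cite{KS14}]
We call $\A$ $(\eps,\delta)$-semantically private if, for every prior $b$,
\[
\Pr_{\dx\sim b,\ t\sim\A(\dx)}\bigl[\Delta_i(t)>\eps\text{ for some }i\in\{1,\dots,n\}\bigr]\le\delta .
\]
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\eps,\delta\ge0$.
\begin{enumerate}
\item For every $\lambda>0$, an $(\eps,\delta)$-differentially private algorithm on $\D^n$ is
\[
\Bigl(1-e^{-\eps}+\lambda,\ \frac{2n\delta}{\lambda}\Bigr)\text{-semantically private.}
\]
\item If $\eps<1/2$, an $(\eps,\delta)$-semantically private algorithm is differentially private with each of the parameter pairs
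\[
\Bigl(\ln\frac{1+2\eps}{1-2\eps},\ 2\delta\Bigr)
\qquad\text{and}\qquad
\Bigl(2\ln\frac{1+\eps}{1-\eps},\ \frac{2\delta}{1-\eps}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part~(1) of the original theorem \cite[Theorem~2.4]{KS14} assumes $0<\delta<(1-e^{-\eps})^2/n$ and obtains the parameters $(e^{3\eps}-1+2\sqrt{n\delta},\ 4\sqrt{n\delta})$. Taking $\lambda=2\sqrt{n\delta}$ above gives
\[
\bigl(1-e^{-\eps}+2\sqrt{n\delta},\ \sqrt{n\delta}\bigr)
\]
for every $\delta>0$. Since $1-e^{-\eps}\le\eps\le e^{3\eps}-1$, this implies their statement in full.

Part~(2) of the original theorem asserts that, for $\eps\le0.45$, every $(\eps,\delta)$-semantically private algorithm is $(3\eps,2\delta)$-differentially private. We do not prove that assertion, because it is false. Randomized response~\cite{Warner65} is a counterexample.

\begin{example}\label{ex:rr}
Let $\D=\{0,1\}$, $0<\eps<1/2$ and $r=\frac{1+\eps}{1-\eps}$. Let $\A(\dx)$ output $x_1$ with probability $r^2/(1+r^2)$, and $1-x_1$ otherwise. Fix any prior $b$ and transcript $t$, and let $w$ be the prior probability that $x_1=t$. For $i\ge2$ we have $\bar b_i=\bar b_0$. For $i=1$ we have $\bar b_1[\cdot|t]=b$, while $\bar b_0[\cdot|t]$ scales $b$ up on $\{x_1=t\}$ and down elsewhere. Thus
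\[
\Delta_1(t)=\frac{r^2w}{r^2w+1-w}-w
=\frac{(r^2-1)\,w(1-w)}{(r+1)^2\,w(1-w)+\bigl(1-(r+1)w\bigr)^2}
\le\frac{r-1}{r+1}=\eps .
\]
So $\A$ is $(\eps,\delta)$-semantically private for every $\delta\ge0$. On the other hand, $(\gamma,\eta)$-differential privacy requires
\[
\frac{r^2}{1+r^2}\le\frac{e^{\gamma}}{1+r^2}+\eta ,
\]
which fails whenever $\gamma<2\ln r$ and $\eta$ is small enough. Since $2\ln r>4\eps$, the algorithm is not $(3\eps,2\delta)$-differentially private for small $\delta>0$. For instance, $\eps=1/3$ and $\delta=1/10$ would require $4/5\le e/5+1/5$. \hfill$\diamondsuit$
\end{example}

\begin{remark}
The example also shows that $2\ln\frac{1+\eps}{1-\eps}$ in Theorem~\ref{thm:main}(2) cannot be lowered if the additive parameter is to tend to $0$ with $\delta$. The error in~\cite{KS14} affects only the constant. It lies in the estimate $(\frac12+\eps)/(\frac12-\eps)\le e^{3\eps}$, whose left side in fact exceeds $e^{4\eps}$. Their conclusion holds if the hypothesis is changed to $(\eps/2,\delta)$-semantic privacy, which matches the wording of their Theorem~2.2 for $\delta=0$. This follows from our first parameter pair, since $\ln\frac{1+\eps}{1-\eps}\le\frac{2\eps}{1-\eps^2}\le3\eps$ for $\eps\le0.45$. \hfill$\diamondsuit$
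\end{remark}

\subsection{Related Approaches}\label{sec:related}

\paragraph{The Conditioning Lemma.}
The forward implication was announced in~\cite{GKS08}, and the only earlier proof we know is that of~\cite{KS14}. It uses three parts of their Lemma~3.3: a passage from output distributions to joint distributions, a conversion from $(\eps,\delta)$-indistinguishability to a point-wise version, and a conversion to statistical difference. Its core is their Conditioning Lemma (Lemma~3.4), which bounds three bad sets of transcripts. One set is defined by the ratio of the two denominators in Bayes' rule, and the other two by a witnessing event chosen for each transcript.

From that proof we keep the joint distributions, the idea of applying privacy to events built from the bad transcripts, and the final union bound. We need neither indistinguishability notion, no conversions, and no conditioning lemma, and our only bad set is the one in the definition of semantic privacy. The Conditioning Lemma itself gives a stronger kind of closeness than statistical difference and continues to have other uses (for example in~\cite{BBEGH26}); we do not reprove it.

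The ratio $\sum\min/\sum\max$ behind our argument is the weighted Jaccard similarity, which is well known in hashing (see, e.g., \cite{MJ18}). We claim no novelty for its elementary relation~\eqref{eq:bayes} to statistical difference, only for its use here.

\paragraph{Two-Point Priors.}
Our proof of the converse is the two-point argument of~\cite{KS14}, with the prior weight left as a parameter. For $\delta=0$, the first parameter pair in Theorem~\ref{thm:main}(2) is due to Zhao~\cite[Theorem~2]{Zhao19}. Kazan et al.~\cite{KSZJY25} compare prior and posterior for an adversary who knows all records but one. Their Lemma~3.4 and Corollaries~3.8 and~3.12 identify the extremal prior and the sharp constant in that setting. The calculations behind our second pair and Example~\ref{ex:rr} are in substance the same as theirs.

\paragraph{Other Posterior Comparisons.}
Kifer et al.~\cite{Kifer22} prove posterior-to-posterior guarantees for R\'enyi and zero-concentrated differential privacy. Their bounds concern ratios of posteriors, in a formulation where the withheld record is resampled instead of being set to a default.

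\section{Proofs of Main Results}\label{sec:proofs}

Both proofs use only the definitions above.

\subsection{From Differential to Semantic Privacy: Proof of Theorem~\ref{thm:main}(1)}\label{sec:forward}

\newtheorem*{t1}{Theorem~\ref{thm:main}(1) (restated)}
\begin{t1}
For every $\lambda>0$, an $(\eps,\delta)$-differentially private algorithm $\A$ on $\D^n$ is $(1-e^{-\eps}+\lambda,\ 2n\delta/\lambda)$-semantically private.
\end{t1}

\begin{proof}
Fix a prior $b$ and an index $i$, and put
\begin{align*}
p(\dx,t)&=b[\dx]\Pr[\A(\dx)=t], & m(t)&=\textstyle\sum_{\dx}\min\{p(\dx,t),q(\dx,t)\},\\
q(\dx,t)&=b[\dx]\Pr[\A(\dx_{-i})=t], & M(t)&=\textstyle\sum_{\dx}\max\{p(\dx,t),q(\dx,t)\}.
\end{align*}
Let $B=\{t:\Delta_i(t)>1-e^{-\eps}+\lambda\}$. Write $m(B)$ and $M(B)$ for the sums over $t\in B$; both are at most $2$.

\medskip\noindent\emph{Bayes' rule.}
Each of the fractions $\bar b_0[\dx|t]$ and $\bar b_i[\dx|t]$ has numerator at least $\min\{p(\dx,t),q(\dx,t)\}$ and denominator at most $M(t)$. Summing the smaller fraction over $\dx$ and using~\eqref{eq:sd}, we get
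\begin{equation}\label{eq:bayes}
m(t)\le\bigl(1-\Delta_i(t)\bigr)M(t).
\end{equation}
(If a denominator vanishes, both sides are $0$.) In particular, $m(B)\le(e^{-\eps}-\lambda)M(B)$.

\medskip\noindent\emph{Privacy.}
For a fixed $\dx$, split $B$ into $S=\{t\in B:p(\dx,t)\ge q(\dx,t)\}$ and $T=B\setminus S$. Since $\dx$ and $\dx_{-i}$ are neighbors, Definition~\ref{def:dp} gives
\begin{equation}\label{eq:two}
\sum_{t\in S}p(\dx,t)\le e^{\eps}\sum_{t\in S}q(\dx,t)+\delta\,b[\dx],
\qquad
\sum_{t\in T}q(\dx,t)\le e^{\eps}\sum_{t\in T}p(\dx,t)+\delta\,b[\dx].
\end{equation}
The summands on the left sides are the maxima of $p$ and $q$, and those on the right sides are the minima. Adding the two inequalities and summing over $\dx$, we get
\begin{equation}\label{eq:privacy}
M(B)\le e^{\eps}m(B)+2\delta .
\end{equation}

Together, the two bounds give $M(B)\le(1-e^{\eps}\lambda)M(B)+2\delta$. Hence
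\[
\Pr_{\dx\sim b,\ t\sim\A(\dx)}[t\in B]\ \le\ M(B)\ \le\ \frac{2\delta}{e^{\eps}\lambda}\ \le\ \frac{2\delta}{\lambda},
\]
and the theorem follows by a union bound over $i=1,\dots,n$.
\end{proof}

\subsection{The Converse: Proof of Theorem~\ref{thm:main}(2)}

\newtheorem*{t2}{Theorem~\ref{thm:main}(2) (restated)}
\begin{t2}
If $\eps<1/2$, an $(\eps,\delta)$-semantically private algorithm $\A$ is both $(\ln\frac{1+2\eps}{1-2\eps},2\delta)$- and $(2\ln\frac{1+\eps}{1-\eps},\frac{2\delta}{1-\eps})$-differentially private.
\end{t2}

\begin{proof}
Let $\dx$ and $\dy$ differ exactly in position $i$, and let $P$ and $Q$ be the distributions of $\A(\dx)$ and $\A(\dy)$. Take the prior with mass $w$ on $\dx$ and $1-w$ on $\dy$, where $0<w<1-\eps$. By semantic privacy, the set $B=\{t:\Delta_i(t)>\eps\}$ satisfies $wP(B)\le\delta$.

For $t\notin B$ both posteriors are defined, and $\bar b_i[\dx|t]=w$ because $\dx_{-i}=\dy_{-i}$. Therefore
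\[
\frac{wP(t)}{wP(t)+(1-w)Q(t)}\le w+\eps,
\qquad\text{that is,}\qquad
P(t)\le K\,Q(t)\ \text{ with }\ K=\frac{(w+\eps)(1-w)}{w(1-w-\eps)} .
\]
So every set $S$ satisfies $P(S)\le P(S\setminus B)+P(B)\le K\,Q(S)+\delta/w$. The choices $w=\frac12$ and $w=\frac{1-\eps}2$ give the two parameter pairs.
\end{proof}

\section{Further Discussion}\label{sec:discussion}

\paragraph{Privacy for Most Databases.}
Section~\ref{sec:forward} uses privacy only in~\eqref{eq:two}. Suppose that, outside a set of databases of prior mass at most $\delta_1$, the inequality of Definition~\ref{def:dp} holds in both directions between $\dx$ and each of its neighbors. For the exceptional $\dx$, \eqref{eq:two} holds trivially with $1$ in place of $\delta$. So for this prior, \eqref{eq:privacy} and the rest of the proof hold with $\delta_2=\delta+\delta_1$ in place of $\delta$. Choosing $\lambda=\sqrt{n\delta_2}$ recovers the result on local semantic privacy in \cite[Theorem~4.2]{KS14}, with parameters $(1-e^{-\eps}+\sqrt{n\delta_2},\ 2\sqrt{n\delta_2})$.

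\paragraph{Tightness of the Failure Probability.}
When $\max\{\eps,n\delta\}\le\lambda<1/6$, the bound $2n\delta/\lambda$ is optimal up to a constant factor. To see this, we add noise to the mechanism of \cite[Remark~1]{KS14}. Let $\D=\{0,1\}$ and $\theta=n\delta/(6\lambda)$. With probability $1-\theta$, the algorithm outputs a fixed symbol. Otherwise it outputs $(j,c)$, where $j$ is a uniformly random index and the bit $c$ equals $x_j$ with probability $\frac12+3\lambda$. Its output distributions on neighbors have statistical difference at most $6\lambda\theta/n=\delta$, so it is $(\eps,\delta)$-differentially private. Under the uniform prior and given the transcript $(j,c)$, the event $x_j=c$ has probability $\frac12+3\lambda$ under $\bar b_0$ and $\frac12$ under $\bar b_j$. Thus, with probability at least $n\delta/(6\lambda)$, some index $j$ has $\Delta_j(t)\ge3\lambda>1-e^{-\eps}+\lambda$.

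\end{document}
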